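# Counting the Sharpest Directions of Normalized Nets: A Water-Filling Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu, Li and Arora proved that gradient descent with weight decay reduces the spherical sharpness of a normalized net as long as the top Hessian eigenvalue is simple. A normalized net, however, has one free scale per neuron, and reducing sharpness over these scales presses eigenvalues together. We ask how many end up tied at the top. For Hessians with uniformly random eigenvectors, we prove that the number is given by a water-filling rule. The rule holds for every fan-in and for a broad class of spectra, including outliers and continuous edges of many shapes. It determines bounded multiplicities exactly and gives a sharp criterion for simplicity. In a regression model with $N$ normalized units and $M$ degrees of freedom, simplicity is lost at $N\asymp M^{1/3}$, where the multiplicity converges in law to a functional of the Airy point process.

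## 1 Introduction

A normalization layer makes the loss $\mathcal L$ invariant to the scale of the weights that feed it. Lyu, Li and Arora [15] analyzed gradient descent with weight decay (GD+WD) on such a loss:
$$w_{t+1}=(1-\hat\eta\hat\lambda)w_t-\hat\eta\nabla\mathcal L(w_t).\tag{1}$$
Near a manifold $\Gamma$ of minimizers, the iterates oscillate at the Edge of Stability (EoS) along the top Hessian eigenvector. The oscillation moves them along $\Gamma$ and reduces the *spherical sharpness* $\lambda_1(\nabla^2\mathcal L(w/|w|))$.

That analysis uses a single symmetry, the rescaling of all weights at once, and assumes that the top eigenvalue is simple. With Batch Normalization or Weight Normalization, each neuron can be rescaled separately. These rescalings stay on $\Gamma$ and preserve the function computed by the net, but they change the spherical sharpness. A net with $N$ neurons therefore has $N$ free parameters with which to lower its top eigenvalue, possibly onto the next ones.

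*Once the neuron scales are optimized, how many eigenvalues are tied at the top?*

The answer decides whether the one-eigenvector picture can describe the end of sharpness reduction.

### 1.1 Our Contributions

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the Hessian eigenvalues when all neurons have unit norm, and put $\omega_j=\lambda_1-\lambda_j$. Define the *water level* $\ell$ by
$$\Big(\sum_j(1-\omega_j/\ell)_+\Big)\Big(\sum_j\min\{1,\ell/\omega_j\}\Big)=N.\tag{2}$$

1. We express the flattest rescaling as a semidefinite program. We show that GD+WD can settle only at its solution, where the gradient covariance solves the primal program (Sections 3 and 4.1).
2. For random eigenvectors, we prove that the multiplicity is asymptotically the number of eigenvalues within $\ell$ of $\lambda_1$. We also find the minimal sharpness and the threshold for simplicity (Theorem 4.4).
3. For Hessians of low effective rank and large fan-in $d$, the threshold is a relative spectral gap of $1/d$. For continuous spectra, every growth rate $N^a$ with $0<a<1/2$ occurs (Corollaries 4.5 and 4.6).
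4. In a regression model that satisfies our assumptions, we locate the transition and find the limit law in the critical window. Beyond it, the sharpness-reduction flow of [15] meets a tie in finite time from every initialization (Section 5).

**Technical Contribution.** Multiplicity is not stable under approximation, so a nearly optimal rescaling does not reveal it. In particular, a few neurons with unusually small norms could create extra localized eigenvectors. We exclude such neurons by mixing a small group of neurons with a Hadamard matrix and comparing the two optimal solutions. This replaces leave-one-out arguments, and needs neither independent entries nor a square-root spectral edge.

## 2 Related Works

**Sharpness Reduction and EoS.** The analyses in [2, 9, 15] treat one eigenvalue at the edge. Cohen et al. [8] and Berthier [4] derive dynamics for several eigenvalues by formal arguments. Cohen et al. also observe that the stationary preconditioner of RMSProp solves the dual of a Max-Cut relaxation; Lemma 3.1 is the analogue for neuron norms. Per-neuron scale-invariance and the resulting balance of norms are studied in [1, 13].

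**Rank of Semidefinite Programs.** Pataki [19] explained why optimizing an eigenvalue creates ties, and showed that $N$ constraints admit a solution of rank at most $\sqrt{2N}$. For blocks of size one and a Gaussian Wigner matrix, our program describes the infinite-component spin glass. Hastings [10] predicted rank $N^{2/5}$ there. Aspelmeier and Moore [3] explained this exponent by balancing a cost $1/k$ for rank $k$ against the depth of the $k$-th eigenvalue, and the same balance underlies (2).

The preprints [5, 18] study this rank problem for Gaussian and random-graph costs. We claim no novelty for the $N^{2/5}$ law at block size one. Our contribution is the rule for general spectra and block sizes, including exact multiplicities and the transition.

**Techniques.** Our trial solution normalizes the rows of the top eigenvectors, as in Montanari and Sen [17], after a resolvent correction, a device also used in [18]. Lemma B.3(a) is a weighted version of the restricted isometry property for quadratic measurements [7].

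## 3 Preliminaries

Let $w=(w_1,\dots,w_N)$ with $w_i\in\mathbb R^{d+1}\setminus\{0\}$. Assume that $\mathcal L(r_1w_1,\dots,r_Nw_N)=\mathcal L(w)$ for all positive $r_i$. Fix a local minimizer $\hat w$ with $|\hat w_i|=1$. Its Hessian vanishes on the radial directions. Let $H$ be its restriction to the other $M=Nd$ directions.

Let $\Pi_i$ project $\mathbb R^M$ onto block $i$. For $b\in\mathbb R^N$ and a square matrix $Y$, write
$$D(b)=\sum_ib_i\Pi_i,\qquad \bar b=\frac1N\sum_ib_i,\qquad q_i(Y)=N\operatorname{Tr}(\Pi_iY).$$
At the minimizer $(r_i\hat w_i)_i$, the Hessian and the spherical sharpness are
$$H_r=D(r)^{-1}HD(r)^{-1},\qquad S(r)=|r|^2\lambda_1(H_r).$$
We call a minimizer of $S$ a *flattest rescaling*. For any symmetric $H$, consider the dual pair
$$F=\max\{\langle H,X\rangle: X\succeq0,\ q(X)=\mathbf 1\}=\min\{\bar b: D(b)\succeq H\}.\tag{3}$$

**Lemma 3.1.** *The minimum in (3) has a unique solution $b^*$. Put $Z^*=D(b^*)-H$ and $\mathfrak m=\dim\ker Z^*$. Every optimal $X$ satisfies $Z^*X=0$, so $\operatorname{rank}X\le\mathfrak m$.*

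*If $H\succeq0$ has no zero diagonal block, then $\min S=NF$. The local minimizers of $S$ are exactly the $r$ with $r_i^2\propto b_i^*$, and there the top eigenvalue of $H_r$ has multiplicity $\mathfrak m$.*

## 4 The Flattest Rescaling of a Minimizer

### 4.1 GD+WD Can Only Settle at the Flattest Rescaling

Let $\eta_{\rm in}=\hat\eta\hat\lambda$. One unit of time in the sharpness-reduction flow of [15] takes $1/\eta_{\rm in}$ steps. The next result describes the points where GD+WD can stay that long, whatever the multiplicity.

**Proposition 4.1.** *Let $w_*=(r_i\hat w_i)_i$. Assume that near $w_*$ the loss is smooth and its minimizers form a smooth manifold whose tangent space is the kernel of the Hessian. Fix $\hat\eta$ with $\hat\eta\lambda_1(H_r)\le2$. Consider a sequence of runs of (1) with $\eta_{\rm in}\to0$, lengths $T\ge1/\eta_{\rm in}$, and $\max_{t\le T}|w_t-w_*|\to0$.*

*Then $b_i^*=2r_i^2/\hat\eta$. Moreover, every limit point of*
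$$\frac{\hat\eta^2}{2\eta_{\rm in}T}\sum_{t<T}\nabla\mathcal L(w_t)\nabla\mathcal L(w_t)^\top$$
*equals $N\,D(r)XD(r)$ for an optimal $X$ in (3).*

Thus $\mathfrak m$ counts the eigenvalues at the EoS, and $\operatorname{rank}X$ counts the directions of oscillation.

### 4.2 Multiplicity at the Flattest Rescaling

#### 4.2.1 Assumptions

**Assumption 4.2.** $H=O\operatorname{diag}(\lambda_1,\dots,\lambda_M)O^\top$, where the eigenvalues are deterministic and $O$ is Haar distributed on the orthogonal group.

After conditioning on the spectrum, this covers $H=J^\top J$ whenever the Jacobian $J$ has i.i.d. centered Gaussian columns, with any covariance.

Let $\mathcal N(t)=\#\{j:\omega_j\le t\}$. If $\mathcal N(0)^2<N$, the left side of (2) increases strictly from $\mathcal N(0)^2$ to $M^2$, so $\ell$ is well defined. An equivalent form of (2) is
$$\sum_j(\ell-\omega_j)_+=\frac1{\chi d},\qquad\text{where}\quad\chi=\frac1M\sum_j\frac1{\max\{\omega_j,\ell\}}.\tag{4}$$

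**Assumption 4.3.** We have $\mathcal N(0)^2<N$. For constants $c_0\in(0,1]$ and $C_0\ge1$,
$$\omega_M\le C_0,\qquad \ell\le M^{-c_0},\qquad \mathcal N(t)\le C_0Mt^{1+c_0}\ \text{ for all }t\ge\ell.$$

The first inequality fixes the scale of $H$. The others say that the water is shallow and the top of the spectrum is not too crowded. No limiting density or spacing condition is needed, and $d\ge1$ may depend on $N$.

#### 4.2.2 Main Theorem

**Theorem 4.4.** *Under Assumptions 4.2 and 4.3, let $\vartheta=\ell^{c_0^2/360}$. For every $p>0$ and $M\ge M_0(p,c_0,C_0)$, with probability at least $1-M^{-p}$, the following hold for all optimal $X$.*

1. *(Multiplicity.)*
$$\mathcal N((1-\vartheta)\ell)-\vartheta\,\mathcal N(\ell)\ \le\ \operatorname{rank}X\ \le\ \mathfrak m\ \le\ (1+\vartheta)\,\mathcal N((1+\vartheta)\ell).$$
2. *(Simplicity.) If $\chi d(\lambda_1-\lambda_2)>1+\vartheta$, then $\mathfrak m=1$. If $\chi d(\lambda_1-\lambda_2)<1-\vartheta$, then $\operatorname{rank}X\ge2$.*
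3. *(Minimal sharpness.) Up to an error of at most $\vartheta\ell$,*
$$F=\lambda_1-\ell+\frac{\sum_j(\ell-\omega_j)_+^2}{2\sum_j(\ell-\omega_j)_+}.$$

In particular, if $\mathcal N(\ell)<1/\vartheta$ and no $\omega_j$ is within $\vartheta\ell$ of $\ell$, then $\operatorname{rank}X=\mathfrak m=\mathcal N(\ell)$ exactly.

Both corollaries below use Assumption 4.2, with $\varepsilon>0$ fixed and $M\to\infty$. The first covers Hessians dominated by a few outliers.

**Corollary 4.5.** *Let $H\succeq0$, $\min\{N,d\}\ge M^\varepsilon$, and $\operatorname{Tr}H\le N^{1/2-\varepsilon}\lambda_1$. Then Theorem 4.4 applies to $H/\lambda_1$, with $\chi\to1$. With probability tending to one, the top eigenvalue at the flattest rescaling is simple if $1-\lambda_2/\lambda_1\ge(1+\varepsilon)/d$, and multiple if $1-\lambda_2/\lambda_1\le(1-\varepsilon)/d$.*

**Corollary 4.6.** *Let $\omega_j=((j-1)/M)^\kappa$ for a fixed $\kappa\in(0,1)$, and let $N\ge M^{1-\kappa+\varepsilon}$. Then, in probability,*
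$$\mathfrak m\sim\Big(\frac{1-\kappa^2}{\kappa}\cdot\frac{N}{M^{1-\kappa}}\Big)^{1/(1+\kappa)}.$$

#### 4.2.3 Proof Idea

**Mixing Eigenvectors Balances the Neurons.** A feasible $X$ must put equal mass on all neurons. A mixture of eigenvectors with weights $x_j$ misses this by a relative error of variance $2|x|^2/d$ on each neuron. The cheapest repair uses the rest of the spectrum and costs $|x|^2/(2\chi d)$. So we maximize $\sum_j\lambda_jx_j-|x|^2/(2\chi d)$ over probability vectors. The maximizer is $x_j=\chi d(\ell-\omega_j)_+$.

**From the Value to the Rank.** We turn this calculation into primal and dual solutions with gap $o(\ell)$. A restricted isometry then shows that, on the top eigenvectors, every optimal $X$ is close to $\operatorname{diag}(x)$. This gives the lower bound.

**No Extra Eigenvectors.** The small gap determines $b^*$ in mean square, and Hadamard mixing controls its individual entries. Together they force $\ker Z^*$ to lie almost entirely on the eigenvectors with $\omega_j\le(1+\vartheta)\ell$.

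The full proof is in Appendices B and C.

## 5 Case Study: Linear Regression with Normalized Units

Split a standard Gaussian input $z\in\mathbb R^{N(d+1)}$ into $N$ blocks, and let
$$f(z;w)=\sum_{i=1}^N\langle w_i/|w_i|,\,z_i\rangle.$$
Each unit uses Weight Normalization, which here equals Batch Normalization with population statistics. Draw $n\ge N(d+1)$ inputs, label them with a fixed teacher $\hat w$, and let $\mathcal L$ be half the mean squared error.

Almost surely, the global minimizers are exactly the rescalings of $\hat w$. Let $\Gamma$ be their intersection with the unit sphere. Then $\mathfrak m$ is the multiplicity at the flattest point of all of $\Gamma$. The flow of [15] is
$$\dot\zeta=-\frac{2\nabla_\Gamma\log S}{4+|\nabla_\Gamma\log S|^2},\tag{5}$$
defined while the top eigenvalue is simple. Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_1$ point process.

**Theorem 5.1.** *Let $M\to\infty$ with $M/n\to y\in(0,1]$ and $N\ge M^\varepsilon$. Put $\tau=N/((1+\sqrt y)M)^{1/3}$.*

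1. *If $\tau\to\tau_0\in[0,\infty]$, then for each $k\ge2$,*
$$\Pr[\mathfrak m\ge k]\to\Pr\Big[\sum_{j<k}(\mathfrak a_j-\mathfrak a_k)<\tau_0\Big].$$
2. *If $\tau\ge M^\varepsilon$, then, in probability,*
$$\mathfrak m\sim\Big(\frac{125}{18\pi^2(1+\sqrt y)}\cdot\frac{N^3}{M}\Big)^{1/5}.$$
3. *If $\tau\to\infty$, then with probability tending to one, every solution of (5) reaches a point with a multiple top eigenvalue in finite time.*

Since $N^3/M=N^2/d$, the transition occurs when the number of units is of the order of the square root of the fan-in.

## 6 Discussion

**A Small Gain Creates Many Ties.** At equal norms the spherical sharpness is $N\lambda_1$. By Theorem 4.4, rebalancing lowers it by at most about $N\ell$, yet it can tie polynomially many eigenvalues. Simplicity holds at a generic point, but sharpness reduction seeks out non-generic points.

**Scope.** Rotation invariance is exact in Section 5, but only a model for deep nets, whose Hessians have layer structure. Theorem 4.4 optimizes neuron scales at fixed neuron directions. Proposition 4.1 says where GD+WD can settle; we do not prove that it does settle.

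## 7 Conclusions and Future Work

For Hessians with random eigenvectors, one equation in the spectrum and the number of neurons determines how many eigenvalues tie at the flattest rescaling. Assumption 4.3 leaves out spectra so crowded that the multiplicity approaches $\sqrt N$, and bounded fan-in combined with a spectral gap of constant size. These regimes remain open, as does the case of layers with different fan-ins and curvatures.

## A Proofs for Sections 3 and 4.1

**Proof for Lemma 3.1.** Both programs are strictly feasible. Hence their values agree and are attained, and a feasible pair is optimal exactly when $(D(b)-H)X=0$. For a fixed optimal $X$, this forces $b_i=q_i(HX)$, so $b^*$ is unique.

Under the additional hypothesis, every feasible $b$ is positive and satisfies $S(\sqrt b)\le N\bar b$. Conversely, $b(r):=(\lambda_1(H_r)r_i^2)_i$ is feasible and has sum $S(r)$. So $\min S=NF$, attained exactly when $r^2\propto b^*$. For any other $r$, every $b\ne b(r)$ on the segment from $b(r)$ to $b^*$ has $S(\sqrt b)<S(r)$. Thus $r$ is not a local minimizer. Finally, $Z^*=D(r)(I-H_r)D(r)$ for $r=\sqrt{b^*}$. ∎

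**Proof for Proposition 4.1.** Let $g_t=\nabla\mathcal L(w_t)$. Scale-invariance gives $g_{t,i}\perp w_{t,i}$, so
$$|w_{t+1,i}|^2=(1-\eta_{\rm in})^2|w_{t,i}|^2+\hat\eta^2|g_{t,i}|^2.$$
Summing over $t$ shows that the matrices in the statement are bounded, and that block $i$ of any limit point $\Sigma$ has trace $r_i^2$.

Let $H_*=\nabla^2\mathcal L(w_*)$. By homogeneity of the gradient,
$$g_{t+1}=\frac1{1-\eta_{\rm in}}\nabla\mathcal L\Big(w_t-\frac{\hat\eta g_t}{1-\eta_{\rm in}}\Big)=(I-\hat\eta H_*+o(1))g_t.$$
A single term contributes $o(1)$ to the normalized sum. Therefore $\Sigma=(I-\hat\eta H_*)\Sigma(I-\hat\eta H_*)$, and $\Sigma$ kills every eigenvector whose eigenvalue is not $0$ or $2/\hat\eta$.

If $\phi_t$ is the minimizer nearest to $w_t$, then $g_t=(H_*+o(1))(w_t-\phi_t)$ and $|w_t-\phi_t|=O(|g_t|)$. So $\Sigma$ also kills $\ker H_*$. Consequently, $X=D(r)^{-1}\Sigma D(r)^{-1}/N$ and $b=2r^2/\hat\eta$ are feasible and satisfy $(D(b)-H)X=0$. ∎

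## B Lemmas for Random Eigenvectors

### B.1 Additional Notations

Constants $c,C$ depend only on $c_0,C_0$. An event is *overwhelming* if its probability is at least $1-M^{-p}$ for every $p$ and all large $M$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le M^\varepsilon B$ is overwhelming for every $\varepsilon>0$. Bounds stated for all members of a class hold simultaneously. Since $\ell\le M^{-c_0}$, a term $O_\prec(\ell^cA)$ can be absorbed into $A$.

For matrices, $\|\cdot\|$ is the operator norm. On $\mathbb R^N$ we use the normalized norms $\|b\|_p=(\frac1N\sum_i|b_i|^p)^{1/p}$. Cauchy–Schwarz gives
$$\|q(VW^\top)\|_1\le\|V\|_F\|W\|_F.\tag{6}$$
Set
$$\delta=\ell^{c_0/6},\quad\rho=\delta^{c_0/12}=\vartheta^5,\quad t_1=\ell/\delta^2,\quad t_2=\delta^{1/4},\quad K=\mathcal N(t_1).$$
Let $u_j$ be the columns of $O$, and define
$$U=[u_1,\dots,u_K],\qquad P=I-UU^\top,\qquad\Omega=\lambda_1I-H,$$
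$$\mathcal E(V)=\operatorname{Tr}(V^\top\Omega V),\qquad G_k=\sum_{\omega_j>t_k}\frac{u_ju_j^\top}{\omega_j}\quad(k=1,2).$$
The weights $x_j=\chi d(\ell-\omega_j)_+$ sum to one, so $x_1=\chi d\ell\le1$.

A dyadic decomposition and Assumption 4.3 show that, for $t\ge\ell$, the indices with $\omega_j\le t$ contribute $O(t^{c_0})$ to $\chi$. Hence
$$c\le\chi\le C,\quad\frac{\operatorname{Tr}G_k}{M-K}=\chi+O(\rho),\quad\frac KM\le C\delta^2\ell,\quad\ell\le\delta^6,\quad N\ge c\delta^{-6}.\tag{7}$$
The last bound follows from $1\le\mathcal N(\ell)\le C_0N(d\ell)\ell^{c_0}$. Finally, define
$$\hat A=\operatorname{diag}(x_1,\dots,x_K),\qquad\xi=q(U\hat AU^\top)-\mathbf 1,\qquad\Delta=\frac{D(\xi)}{2\chi},$$
$$\sigma^2=\frac{|x|^2}{2\chi^2d},\qquad\Psi=G_2\Delta U.$$
Note that $\bar\xi=0$ and $\chi\sigma^2\le\ell/2$.

We use two standard facts.

**(F1)** [14, 16] Let $Q$ be a uniform orthonormal $k$-frame in $\mathbb R^n$ with $k<n$, or a matrix of independent centered Gaussians of variance $1/n$. If $f$ is $L$-Lipschitz in Frobenius norm, then $\Pr[|f(Q)-\mathbb Ef|>t]\le2e^{-cnt^2/L^2}$. For $f\ge0$, the mean may be replaced by $(\mathbb Ef^2)^{1/2}$. Also, $Q$ is within distance $t$ of any fixed set of probability at least $1/2$, except with probability $2e^{-cnt^2}$.

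**(F2)** [12] For $n$ independent centered Gaussian vectors $g_a$ with covariance $\Sigma\preceq I$,
$$\mathbb E\Big\|\sum_a(g_ag_a^\top-\Sigma)\Big\|\le C\big(\sqrt{n\operatorname{Tr}\Sigma}+\operatorname{Tr}\Sigma\big).$$

We also use that the norm of a quadratic form on $\mathbb R^k$ is at most twice its largest absolute value on a suitable net of $9^k$ unit vectors.

### B.2 The Top Eigenvectors

**Lemma B.1.** *We have $\|\xi\|_\infty\prec\sqrt\ell$, and*
$$\|U^\top\Delta U-\operatorname{diag}((\ell-\omega_j)_+)\|+\|U^\top\Delta^2U-\sigma^2I\|\prec\delta\ell.$$

*Proof.* The function $\sqrt{1+\xi_i}=\sqrt N\|\Pi_iU\hat A^{1/2}\|_F$ has second moment one and is $\sqrt{Nx_1}$-Lipschitz. Since $Nx_1/M=\chi\ell$, (F1) gives the first claim.

Fix a unit vector $a\in\mathbb R^K$ and put $\zeta=q(Uaa^\top U^\top)-\mathbf 1$. The same argument gives $\|\zeta\|_\infty\prec d^{-1/2}$ and $\mathbb E|\zeta_1|^3\le Cd^{-3/2}$. For $k=1,2$, let
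$$f_k(U)=a^\top U^\top D(\xi)^kUa=\frac1N\sum_i\xi_i^k(1+\zeta_i).$$

*Means.* On traceless symmetric $M\times M$ matrices, the second and third mixed moments of $q_1(OYO^\top)$ are orthogonally invariant multilinear forms. They therefore equal $\nu_2\operatorname{Tr}(Y_1Y_2)$ and $\nu_3\operatorname{Tr}(Y_1Y_2Y_3)$ for some scalars $\nu_2,\nu_3$.

Test these forms on $aa^\top-I/M$, padding $a$ with zeros. Since $(1+\zeta_1)/N$ has the Beta$(d/2,(M-d)/2)$ law, $\mathbb E\zeta_1^2=2(N-1)/(M+2)$. Thus $\nu_2=2/d+O(1/M)$ and $\nu_3=O(d^{-3/2})$. It follows that
$$\mathbb Ef_1=\frac{2a^\top\hat Aa}d+O(M^{-1}),\qquad\mathbb Ef_2=\frac{2|x|^2}d+O(M^{-1}+x_1^2d^{-3/2}).$$
Both errors are $O(\delta\ell)$, by (7) and $x_1^2d^{-3/2}\le(\chi\ell)^{3/2}$.

*Fluctuations.* Let $L=M^\varepsilon$ with $\varepsilon$ small. Suppose that two frames $U,U'$ satisfy $\|\xi\|_\infty,\|\xi'\|_\infty\le L\sqrt\ell$, and that $\|\zeta'\|_\infty\le Ld^{-1/2}$. We have
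$$\|\zeta-\zeta'\|_1\le2\|U-U'\|_F,\qquad\|\xi-\xi'\|_2\le3\sqrt{x_1}\|U-U'\|_F.$$
Write $f_k(U)-f_k(U')$ as the average of $\xi^k(\zeta-\zeta')+(\xi^k-\xi'^k)(1+\zeta')$. Using $\bar\xi=\bar\xi'=0$ when $k=1$, we obtain
$$|f_k(U)-f_k(U')|\le CL\sqrt\ell\,\|U-U'\|_F.\tag{8}$$

In particular, $f_k$ is Lipschitz on the overwhelming set where both sup-norm bounds hold. Extend it from this set with the same Lipschitz constant; this changes its mean negligibly. By (F1), on a subset $\mathcal G_a$ of probability at least $1/2$ we have $|f_k-\mathbb Ef_k|\le CL\sqrt{\ell/M}$.

With overwhelming probability, $U$ lies within $\sqrt{K/M}\log M$ of $\mathcal G_a$ for every $a$ in a net of size $9^K$. Inequality (8) needs the bound on $\zeta$ only at $U'$. It therefore gives $|f_k(U)-\mathbb Ef_k|\prec\sqrt{\ell K/M}\le C\delta\ell$ throughout the net. ∎

It follows that
$$\|\Psi\|\prec\delta^{-1/4}\sqrt\ell\le\delta.\tag{9}$$

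### B.3 The Remaining Eigenvectors

**Lemma B.2.**

*(a) For all $v\perp U$, $|v^\top\Delta v|\prec\delta\,\mathcal E(v)$.*

*(b) For $k=1,2$, $\|U^\top\Delta G_k\Delta U-\chi\sigma^2I\|\prec\rho\ell$.*

*(c) There is a matrix $R$ such that*
$$\|\Psi-\tfrac12D(\xi)U-R\|+\|q(R\hat AU^\top)\|_\infty+\|q(R\hat AR^\top)\|_\infty\prec\rho\sqrt\ell.$$
*Moreover, for all $A\succeq0$ with $\operatorname{Tr}A\le1$,*
$$\|q(RAU^\top)\|_1\prec\delta\big(\|A\|_F/\sqrt d+\sqrt\ell\big).$$

*Proof.* Condition on $U$. The other eigenvectors form a Haar basis of $U^\perp$.

(a) For a uniform unit vector $v\in U^\perp$, the function $v^\top\Delta v$ is $2\|\Delta\|$-Lipschitz. Its mean is $O(\|\Delta\|K/M)$ because $\operatorname{Tr}\Delta=0$. By (F1) and a net, the compression of $\Delta$ to $\operatorname{span}\{u_j:t_1<\omega_j\le t\}$ has norm $\prec\sqrt{\ell\mathcal N(t)/M}\le C\sqrt{\ell t}$.

Split any $v\perp U$ into $O(\log M)$ pieces $v_k$, supported on $2^{k-1}t_1<\omega_j\le2^kt_1$. Then
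$$|v^\top\Delta v|\le\sum_k|v_k^\top\Delta(v_{\le k}+v_{<k})|\prec|v|\sum_k\sqrt{\ell\,2^kt_1}\,|v_k|\prec|v|\sqrt{\ell\,\mathcal E(v)}.$$
Now use $|v|^2\le\mathcal E(v)/t_1$.

(b) Choose a $K$-dimensional subspace $\mathcal Y\subset U^\perp$, determined by $U$, that contains the columns of $P\Delta U$. For a unit vector $y\in\mathcal Y$, the quantity $|G_k^{1/2}y|$ is a $t_1^{-1/2}$-Lipschitz function of a uniform unit vector. Its second moment is $\chi+O(\rho)$. Since $\sqrt{K/(Mt_1)}\le C\delta^2$, a net gives
$$\|P_{\mathcal Y}(G_k-\chi I)P_{\mathcal Y}\|\prec\rho.\tag{10}$$
Lemma B.1 gives $U^\top\Delta P\Delta U=\sigma^2I+O_\prec(\delta\ell)$, and (b) follows.

(c) Put $R=(P-P_{\mathcal Y})\Psi$. By (10) and $\|U^\top\Delta U\|\prec\ell$, we have $\Psi-R=\chi\Delta U+O_\prec(\rho\sqrt\ell)$.

The conditional law of $R$ is invariant under orthogonal maps of $(\operatorname{span}U\oplus\mathcal Y)^\perp$. So we may write $R=U'\Theta$, where $U'$ is a uniform $K$-frame in that space, independent of $\Theta=(R^\top R)^{1/2}$. Note that $\|\Theta\|\le\|\Psi\|$.

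As a function of $U'$, $q_i(R\hat AU^\top)$ is linear, centered, and $\|\Theta\|\sqrt{Nx_1(1+\xi_i)}$-Lipschitz. Hence it is $O_\prec(\|\Theta\|\sqrt\ell)$. The function $q_i(R\hat AR^\top)^{1/2}$ is $\sqrt N\|\Theta\|$-Lipschitz with second moment at most $2\|\Theta\|^2$. Hence it is $O_\prec(\|\Theta\|)$. With (7) and (9), this proves the first bound.

For a fixed $K\times K$ matrix $\Phi$, the function $\|q(U'\Phi U^\top)\|_1$ is $\|\Phi\|_F$-Lipschitz by (6). Its mean is at most
$$\sum_i\frac{\|\Pi_iU\Phi^\top\|_F}{\sqrt{M-2K}}\le\sqrt{2/d}\,\|\Phi\|_F.$$
The matrices of rank at most $r$ and Frobenius norm one have an $M^{-10}$-net of size $e^{CrK\log M}$. For all $\Phi$ of rank at most $r=\lceil N/K\rceil$, we therefore have
$$\|q(U'\Phi U^\top)\|_1\prec\big(d^{-1/2}+\sqrt{K/M}\big)\|\Phi\|_F.$$
Split $A=\sum_kA_k$ into groups of $r$ consecutive eigenvalues, in decreasing order. Then $\sum_k\|A_k\|_F\le\|A\|_F+r^{-1/2}$. Taking $\Phi=\Theta A_k$ and summing gives the bound $\|\Theta\|(\|A\|_F/\sqrt d+3\sqrt{K/M})$, which suffices. ∎

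### B.4 Restricted Isometry

Let $\mathcal V(\beta)$ be the set of matrices $V$ with $M$ rows, $\|V\|_F\le2$, and $\mathcal E(PV)\le\beta^2$.

**Lemma B.3.** *The following hold for all $\beta\in[\delta\sqrt\ell,C]$, where $C$ is any fixed constant.*

*(a) For all $V,W\in\mathcal V(\beta)$,*
$$\|VV^\top-WW^\top\|_F/\sqrt d\prec\|q(VV^\top-WW^\top)\|_1+\beta.$$

*(b) For all $V\in\mathcal V(\beta)$ with $\|V\|_F=1$ and $\|V\|^2\le d\beta^2$, and all $\mathcal I\subset[N]$, writing $|\mathcal I|=\alpha N$,*
$$\frac1N\sum_{i\in\mathcal I}|q_i(VV^\top)-1|\prec\sqrt\alpha\,\beta+\beta^2.$$

*Proof.* By a union bound over dyadic values, we may fix $\beta$.

*Reduction to Gaussian rows.* Let $m=\lfloor M/2\rfloor$ and $O_m=[u_1,\dots,u_m]$. Split $V=V_1+V_2$ along the range of $O_m$ and its complement. Assumption 4.3 gives $\omega_m\ge c$, so $\|V_2\|_F\le C\beta$.

By the QR decomposition, we can couple $O$ with an $M\times m$ Gaussian matrix $\mathsf G=O_mT$, whose entries have variance $1/M$. Here $T$ is upper triangular, and $\|T\|,\|T^{-1}\|\le4$ with overwhelming probability. Thus $V_1=\mathsf GB$ for $B=T^{-1}O_m^\top V$.

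For each $j$, the rows $j,\dots,m$ of $B$ have total norm at most four times that of the same rows of $O_m^\top V$. The weights $\omega_j\mathbf 1_{j>K}$ are nondecreasing, so summation by parts gives $\sum_{j>K}\omega_j|B_j|^2\le16\beta^2$.

Let $\Sigma$ be diagonal, with entries $1$ for $j\le K$ and $\min\{1,\beta^2/\omega_j\}$ for $j>K$. Then
$$\|\Sigma^{-1/2}B\|_F^2\le80,\qquad\operatorname{Tr}\Sigma\le K+\chi M\beta^2\le CM\beta^2.$$
Let $\mathcal C$ be the deterministic class of all $BB^\top$ with $\|\Sigma^{-1/2}B\|_F^2\le80$.

*Uniform deviations.* For symmetric $Y$, the variables $p_i(Y)=q_i(\mathsf GY\mathsf G^\top)-\operatorname{Tr}Y$ are i.i.d. centered Gaussian quadratic forms of variance $2\|Y\|_F^2/d$. Equivalence of moments [11] gives $\mathbb E|p_i(Y)|\asymp\|Y\|_F/\sqrt d$. Applying (F2) to the $\alpha M$ rows in the blocks $\mathcal I$ gives
$$\mathbb E\sup_{Y\in\mathcal C-\mathcal C}\Big|\frac1N\sum_{i\in\mathcal I}p_i(Y)\Big|\le C(\sqrt\alpha\,\beta+\beta^2).\tag{11}$$
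By symmetrization, contraction and desymmetrization [14, Lemma 6.3 and Theorem 4.12], (11) also holds with $p_i$ replaced by $|p_i|-\mathbb E|p_i|$.

*Proof of (a).* Take $\mathcal I=[N]$ in both forms of (11). With probability at least $1/2$, every $Y\in\mathcal C-\mathcal C$ satisfies
$$|\operatorname{Tr}Y|\le\|q(\mathsf GY\mathsf G^\top)\|_1+C\beta,\qquad\|Y\|_F/\sqrt d\le C\big(\|q(\mathsf GY\mathsf G^\top)\|_1+\beta\big).$$
With overwhelming probability, $\mathsf G$ is within $M^{-1/2}\log M\prec\beta$ of this event. By (6), the second inequality then holds with an extra error $O_\prec(\beta)$. Multiplication by $T$ costs a constant factor, and restoring $V_2,W_2$ costs $O(\beta)$.

*Proof of (b).* Now $\|B\|^2\le16d\beta^2$, so $\|BB^\top\|_F/\sqrt d\le C\beta$. For each $\mathcal I$, with probability at least $1/2$, all such $B$ satisfy
$$\frac1N\sum_{i\in\mathcal I}|p_i(BB^\top)|\le C(\sqrt\alpha\,\beta+\beta^2).$$
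Except with probability $2e^{-c|\mathcal I|\log^2M}$, the matrix $\mathsf G$ is within $\sqrt{|\mathcal I|/M}\log M$ of some $\mathsf G'$ in this event. This permits a union bound over all nonempty $\mathcal I$. Since $\|(\mathsf G-\mathsf G')B\|_F\prec\sqrt\alpha\,\beta$, the displayed bound holds for $\mathsf G$ with $\prec$.

In particular, the blocks $\mathcal I$ of $V_1$ have norm $\prec\sqrt\alpha+\beta$, so restoring $V_2$ costs $O_\prec(\sqrt\alpha\,\beta+\beta^2)$. This proves (b) with center $\|B\|_F^2$ in place of $1$. The case $\mathcal I=[N]$ shows that the two centers differ by $O_\prec(\beta)$. ∎

## C Proof for Theorem 4.4

### C.1 Nearly Optimal Solutions

Let $F_0=\lambda_1-\ell+\chi\sigma^2$, which is the expression in part 3. For $v\in\mathbb R^M$, write
$$a=U^\top v,\qquad v'=Pv+\Psi a,\qquad\varphi(a)=\sum_{j\le K}(\omega_j-\ell)_+a_j^2.$$
Then $v'\perp U$ and $v=(U-\Psi)a+v'$. By Lemma B.2(b), with overwhelming probability $\mathcal E(\Psi a)\le\ell|a|^2$, so
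$$\mathcal E(Pv)\le2\mathcal E(v')+2\ell|a|^2.\tag{12}$$

**Lemma C.1.** *There is $0\le\gamma\prec\rho\ell$ such that $Z_0=(F_0+\gamma)I+\Delta-H$ satisfies, with overwhelming probability and for all $v$,*
$$\varphi(a)+\tfrac13\mathcal E(v')\le v^\top Z_0v\le\varphi(a)+3\mathcal E(v')+2\gamma|v|^2.$$

*Proof.* Expand $v^\top(\Omega+\Delta-(\ell-\chi\sigma^2)I)v$ along $v=Ua+Pv$. By Lemma B.1, the terms quadratic in $a$ give $\varphi(a)+(\chi\sigma^2+O_\prec(\delta\ell))|a|^2$. Completing the square gives
$$2a^\top U^\top\Delta Pv+\mathcal E(Pv)=\mathcal E\big(v'+(G_1-G_2)\Delta Ua\big)-a^\top U^\top\Delta G_1\Delta Ua.$$
By Lemma B.2(b), the last term cancels $\chi\sigma^2|a|^2$ up to $O_\prec(\rho\ell|a|^2)$. The same lemma gives
$$\mathcal E((G_1-G_2)\Delta Ua)=a^\top U^\top\Delta(G_1-G_2)\Delta Ua\prec\rho\ell|a|^2.$$
Up to such an error, the completed square lies between $\frac12\mathcal E(v')$ and $2\mathcal E(v')$.

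The remaining term is $(Pv)^\top(\Delta-(\ell-\chi\sigma^2)I)Pv$. It is $O_\prec(\delta\,\mathcal E(Pv))$ by Lemma B.2(a), and (12) absorbs it. ∎

In particular, $Z_0\succeq0$ and $\|Z_0\|\le C$. Define $e\in\mathbb R^N$ by $Z^*=Z_0+D(e)$.

**Lemma C.2.** *For all optimal $X$, we have $\langle Z_0,X\rangle+|F-F_0|+|\bar e|+\|e\|_2^2\prec\rho\ell$.*

*Proof.* Let $W_0=(U-\frac12D(\xi)U-R)\hat A^{1/2}$. By Lemmas B.1 and B.2(c),
$$q_i(W_0W_0^\top)=(1-\xi_i/2)^2(1+\xi_i)+O_\prec(\rho\sqrt\ell)=1+O_\prec(\rho\sqrt\ell).$$
Normalizing its blocks gives $W$ such that $WW^\top$ is feasible and $\|W-(U-\Psi)\hat A^{1/2}\|_F\prec\rho\sqrt\ell$. Every column of $(U-\Psi)\hat A^{1/2}$ has $v'=0$ and $\varphi(a)=0$. So Lemma C.1 gives $\langle Z_0,WW^\top\rangle\prec\rho\ell$.

For feasible $X$, we have $\langle Z_0,X\rangle=F_0+\gamma-\langle H,X\rangle$. Hence for optimal $X$,
$$0\le\langle Z_0,X\rangle=F_0+\gamma-F=-\bar e\prec\rho\ell.$$
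Finally, $Z^*X^{1/2}=0$ gives
$$\|e\|_2^2=\|D(e)X^{1/2}\|_F^2=\|Z_0X^{1/2}\|_F^2\le C\langle Z_0,X\rangle.\qquad∎$$

### C.2 The Shape of the Primal Solution

**Lemma C.3.** *For all optimal $X$, the matrix $A=U^\top XU$ satisfies*
$$\|A-\hat A\|_F^2\prec\rho x_1,\qquad1-\operatorname{Tr}A\prec\delta^2.$$
*Moreover, $\|X\|/d\prec\delta^2$.*

*Proof.* Put $V=X^{1/2}$, $B=U^\top V$, $V'=PV+\Psi B$ and $\tilde V=UB+V'$. Lemmas C.1 and C.2 give $\mathcal E(V')\prec\rho\ell$. With (9), this implies $\|V'\|_F+\|PV\|_F\prec\delta$, which proves the trace bound.

Since $V=\tilde V-\Psi B$, feasibility reads
$$\mathbf 1=q(\tilde V\tilde V^\top)-2q(\Psi AU^\top)-2q(\Psi BV'^\top)+q(\Psi A\Psi^\top).$$
By (6) and (9), the last two terms have $\|\cdot\|_1$-norm $\prec\rho\sqrt\ell$. Also $\|q(UAU^\top)-\mathbf 1\|_1\le2\|PV\|_F\prec\delta$. Lemma B.2(c) therefore gives
$$\|2q(\Psi AU^\top)-\xi\|_1\prec\rho\sqrt\ell+\delta\|A\|_F/\sqrt d.$$
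As $\mathbf 1+\xi=q(U\hat AU^\top)$, the same bound holds for $\|q(\tilde V\tilde V^\top-U\hat AU^\top)\|_1$.

Apply Lemma B.3(a) with $\beta\prec\sqrt{\rho\ell}$, and compress to the range of $U$:
$$\|A-\hat A\|_F\prec\sqrt{\rho d\ell}+\delta\|A\|_F.$$
Since $\|\hat A\|_F^2\le x_1=\chi d\ell$, the last term can be absorbed. Finally, $\|X\|\le2\|A\|+2\|PV\|_F^2\prec\sqrt{d\ell}+\delta^2$. ∎

### C.3 No Neuron Is an Outlier

**Lemma C.4.** $\|e\|_\infty\prec\rho$.

*Proof.* Put $h=b^*-F\mathbf 1$. Since $e=h-\xi/(2\chi)+\bar e\mathbf 1$, we have $\|h\|_2^2\prec\ell$. By exchangeability and a union bound, it suffices to prove $|h_1|\prec\delta^{1/12}$.

Let $X$ be the optimal solution of least Frobenius norm. This choice is equivariant under permutations of the blocks and under orthogonal maps within blocks. Write $V=X^{1/2}$, with row blocks $V_i$, and put $z_{ij}=N\langle V_i,V_j\rangle=N\operatorname{Tr}X_{ij}$. Then
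$$z_{ii}=1,\qquad|z_{ij}|\le1,\qquad(H-FI)V=D(h)V.$$
Let $s$ be a power of two in $(\frac12\delta^{-1/3},\delta^{-1/3}]$. By (7), $s\le N/2$.

*Step 1: the first $s$ blocks are almost uncorrelated.* For a Haar orthogonal $d\times d$ matrix $Q$ and fixed $Y$, we have $\operatorname{Tr}(QY)\prec\|Y\|_F/\sqrt d$. This is trivial for $d=1$; otherwise apply (F1) to each half of the columns. Invariance within blocks thus gives $z_{ij}\prec N\|X_{ij}\|_F/\sqrt d$ for $i\ne j$. By Lemma C.3,
$$\frac1N\sum_{j\ne i}z_{ij}^2\prec\frac{q_i(X^2)}d\le\frac{\|X\|}d\prec\delta^2.$$

By exchangeability, we may regard the first $s$ indices as sampled without replacement, given $H$. Call a draw $j$ *exceptional* if $|h_j|>1/s$, or if $|z_{ij}|>1/s^2$ for an earlier draw $i$. By Markov's inequality, this has conditional probability $\prec s^2\ell+s^5\delta^2\le2/s$. Comparison with a binomial variable shows that there are $O_\prec(1)$ exceptional draws.

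The same holds in the reverse order. A pair with $|z_{ij}|>1/s^2$ has one member exceptional in each order, so there are $O_\prec(1)$ such pairs. Therefore
$$\sum_{i\ne j\le s}|z_{ij}|\prec1,\qquad\sum_{i\le s}|h_i|\prec1+\max_{i\le s}|h_i|.\tag{13}$$

*Step 2: mixing these blocks barely changes the value.* Let $Q_0$ be the symmetric orthogonal Hadamard matrix of order $s$, with entries $\pm s^{-1/2}$. Let $Q$ act as $Q_0\otimes I_d$ on the first $s$ blocks and as the identity elsewhere. Let $\Pi$ project onto those blocks.

The matrix $H'=QHQ$ has the same law as $H$, so it also satisfies (13). Mark its quantities with primes, and set
$$\Xi=1+\sum_{i\le s}(|h_i|+|h_i'|).$$
Put $W=QV$. By (13), $q_i(WW^\top)=1+O_\prec(1/s)$ for $i\le s$, and the other blocks are unchanged. Normalizing the first $s$ blocks gives $\hat W$, with $\hat W\hat W^\top$ feasible and $\|\hat W-W\|_F\prec(sN)^{-1/2}$.

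We have $\langle H'-FI,WW^\top\rangle=0$, $\|H'-FI\|\le C_0$, and
$$\|\Pi(H'-FI)W\|_F=\|\Pi D(h)V\|_F\le\Xi/\sqrt N.$$
Expanding around $W$ gives
$$F'\ge\langle H',\hat W\hat W^\top\rangle\ge F-O_\prec\big(\Xi/(N\sqrt s)\big).$$
Since $Q^2=I$, we can exchange $H$ and $H'$. With $Z'=D(h')+F'I-H'\succeq0$, this yields
$$|F-F'|+\langle Z',\hat W\hat W^\top\rangle\prec\Xi/(N\sqrt s).$$

*Step 3: comparing the dual solutions.* We have $\|\Pi Z'\Pi\|\le C\Xi$, and positivity gives
$$\|\Pi Z'\hat W\|_F^2\le\|\Pi Z'\Pi\|\,\langle Z',\hat W\hat W^\top\rangle.$$
Because $\hat W-W$ is supported on the first $s$ blocks, it follows that $\sqrt N\|\Pi Z'W\|_F\prec\Xi s^{-1/4}$. Now use the identity
$$D(h)V=QD(h')W+(F'-F)V-QZ'W.$$
For $i\le s$, block $i$ on the left has norm $|h_i|/\sqrt N$. Block $i$ of $QD(h')W$ has norm at most $s^{-1/2}\sum_{j\le s}|h_j'|\,\|W_j\|_F\prec\Xi/\sqrt{sN}$. Hence $\max_{i\le s}|h_i|\prec\Xi s^{-1/4}$, and symmetrically for $h'$.

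By (13), $\Xi\prec1+\Xi s^{-1/4}$. So $\Xi\prec1$, and $|h_1|\prec s^{-1/4}\le2\delta^{1/12}$. ∎

### C.4 Finalizing the Proof

Part 3 follows from Lemma C.2.

**Lower bound in part 1.** If $\omega_j\le(1-\vartheta)\ell$, then $x_j\ge\vartheta x_1$. The Eckart–Young theorem and Lemma C.3 give
$$\big(\mathcal N((1-\vartheta)\ell)-\operatorname{rank}X\big)_+\,\vartheta^2x_1^2\le\|A-\hat A\|_F^2\prec\vartheta^5x_1.$$
Since $1/x_1\le\mathcal N(\ell)$, the deficit is $\prec\vartheta^3\mathcal N(\ell)$.

**Upper bound in part 1.** We may assume $\mathfrak m\ge\mathcal N(\ell)\ge1/x_1$. Let $V$ be an orthonormal basis of $\ker Z^*$, divided by $\sqrt{\mathfrak m}$. Put
$$g=\langle Z_0,VV^\top\rangle=-\frac1N\sum_ie_i\,q_i(VV^\top).$$
By (12) and Lemma C.1, $\mathcal E(PV)\le6g+2\ell$. Also $\|V\|^2\le x_1=\chi d\ell$. So Lemma B.3(b) applies with $\beta^2=C(g+\ell)$.

Apply it to the sets $\{i:|e_i|>t\}$, whose density is at most $\|e\|_2^2/t^2$, and integrate over $t$. Lemmas C.2 and C.4 give
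$$g\prec|\bar e|+\int_0^{\|e\|_\infty}\Big(\beta\min\{1,\|e\|_2/t\}+\beta^2\Big)dt\prec\sqrt\rho\,(g+\ell).$$
Hence $g\prec\sqrt\rho\,\ell$ and $\|PV\|_F^2\prec\delta^2$.

Each $u_j$ carries mass $|V^\top u_j|^2\le1/\mathfrak m$. By Lemma C.1, the indices $j\le K$ with $\omega_j>(1+\vartheta)\ell$ carry total mass at most $g/(\vartheta\ell)$. The total mass is one, so
$$1\le\frac{\mathcal N((1+\vartheta)\ell)}{\mathfrak m}+O_\prec(\vartheta^{3/2}),$$
which proves the bound.

**Part 2.** If $\chi d\omega_2>1+\vartheta$, then $\omega_2>(1+\vartheta)\ell$, because $\chi d\ell\le1$. Part 1 gives $\mathfrak m=1$.

Suppose instead that $\chi d\omega_2<1-\vartheta$ and that some optimal $X$ has rank one. Then $\|A\|=\operatorname{Tr}A$, so Lemma C.3 gives $x_1\ge1-O_\prec(\sqrt\rho)$. But $x_2\ge x_1-\chi d\omega_2$, so $x_1+x_2\ge1+\vartheta-O_\prec(\sqrt\rho)>1$. This is a contradiction. ∎

## D Proofs for the Corollaries and the Case Study

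**Proof for Corollary 4.5.** Normalize $\lambda_1=1$ and put $n=\operatorname{Tr}H$. Then $\mathcal N(0)\le n$ and $\mathcal N(1/2)\le2n$. At level $1/d$, the left side of (2) is at least $N$, so $\ell\le1/d$.

The first factor in (2) is at most $2n$, so the second is at least $N/(2n)\gg n$. The second factor equals $M\ell\chi$, and it also equals $M\ell+O(n)$. Therefore $\chi\to1$ and $M\ell\ge N/(3n)$. This implies Assumption 4.3 with $c_0=\varepsilon^2$ and $C_0=4$. Apply Theorem 4.4. ∎

**Proof for Corollary 4.6.** Suppose that $t\to0$ and $k=Mt^{1/\kappa}\to\infty$. Then $\mathcal N(t)\sim k$, and the two factors in (2), at level $t$, are asymptotic to $\kappa k/(1+\kappa)$ and $Mt/(1-\kappa)$. By monotonicity, $\mathcal N(\ell)$ has the stated asymptotics. Assumption 4.3 holds for small enough $c_0$, and $\mathcal N((1\pm\vartheta)\ell)\sim\mathcal N(\ell)$. ∎

**Proof for Theorem 5.1.** We may assume $\varepsilon\le1/3$. The Hessian is $H=J^\top J/n$, where $J$ is an $n\times M$ standard Gaussian matrix. It satisfies Assumption 4.2 conditionally on its spectrum.

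At distance $t\to0$ below its upper edge, the Marchenko–Pastur density is asymptotic to $\varsigma\sqrt t/\pi$, and the integral of $1/t$ against this law is $\chi_y$, where
$$\varsigma=\frac1{y^{3/4}(1+\sqrt y)^2},\qquad\chi_y=\frac1{\sqrt y(1+\sqrt y)},\qquad\frac{\varsigma^2}{\chi_y^3}=\frac1{1+\sqrt y}.$$
Besides weak convergence to this law, we use two results.

- *Rigidity* [6]: for $j\le M/2$, the eigenvalue $\lambda_j$ is within $O_\prec(j^{-1/3}M^{-2/3})$ of the corresponding quantile of the Marchenko–Pastur law with ratio $M/n$.
- *Edge convergence* [20]: the sequence $((\varsigma M)^{2/3}\omega_j)_j$ converges to $(\mathfrak a_1-\mathfrak a_j)_j$ in finite-dimensional distributions.

For any $\varepsilon'>0$, rigidity gives $\mathcal N(t)\le M^{\varepsilon'}+CMt^{3/2}$ for all $t$, and
$$\mathcal N(t)\sim\frac{2\varsigma}{3\pi}Mt^{3/2}\qquad\text{for }M^{-2/3+\varepsilon'}\le t=o(1).\tag{14}$$
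Evaluating the left side of (2) at the two endpoints shows that $M^{-1+\varepsilon/2}\le\ell\le M^{-1/3}$. So Assumption 4.3 holds with $c_0=\varepsilon/4$, with overwhelming probability. It bounds the contribution of small $\omega_j$ to $\chi$, and weak convergence then gives $\chi\to\chi_y$. Writing $\mathcal W(t)=\sum_j(t-\omega_j)_+$, equation (4) becomes
$$(\varsigma M)^{2/3}\,\mathcal W(\ell)\sim\tau.\tag{15}$$

*Part 2.* By (14), $\mathcal W(\ell)\sim\frac25\ell\,\mathcal N(\ell)$. Eliminating $\ell$ from (14) and (15) gives $\mathcal N(\ell)^5\sim125\tau^3/(18\pi^2)$. Theorem 4.4 transfers this to $\mathfrak m$ and to the rank of every optimal $X$.

*Part 1.* By passing to subsequences and using part 2, we may assume $\tau\le M^{o(1)}$. Then $\ell\le1/(\chi d)\le M^{-2/3+o(1)}$, so $\vartheta\mathcal N(2\ell)\to0$. By integrality, Theorem 4.4 gives
$$\mathcal N((1-\vartheta)\ell)\le\operatorname{rank}X\le\mathfrak m\le\mathcal N((1+\vartheta)\ell).$$
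Also $\mathcal W((1\pm\vartheta)\ell)\sim\mathcal W(\ell)$, since $\mathcal W(\ell)\ge\ell$ and $\mathcal W$ is $\mathcal N(2\ell)$-Lipschitz on $[0,2\ell]$.

Now $\mathcal N(t)\ge k$ exactly when $\sum_{j<k}(\omega_k-\omega_j)\le\mathcal W(t)$. The claim follows from (15) and edge convergence, because $(\mathfrak a_1,\dots,\mathfrak a_k)$ has a density. This argument also shows that, if $\tau\to\infty$, every optimal $X$ has rank at least two with probability tending to one.

*Part 3.* Work on this last event, and identify $\Gamma$ with $\{r>0:|r|=1\}$. Along (5), $S$ decreases and $S(r)\ge\|\Pi_iH\Pi_i\|/r_i^2$. So the trajectory stays in a compact subset of $\Gamma$.

Suppose that the solution exists for all time. Since $S\ge NF>0$, the gradient of $\log S$ tends to zero along a sequence of times. If $v$ is the unit top eigenvector of $H_r$, then
$$\partial_{r_i}\log S=2r_i-2|\Pi_iv|^2/r_i.$$
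At a limit point $(r,v)$, we thus have $|\Pi_iv|=r_i$ for all $i$. Then $X=D(r)^{-1}vv^\top D(r)^{-1}/N$ is feasible and satisfies $(D(b(r))-H)X=0$. It is an optimal solution of rank one, a contradiction.

So the maximal solution ends in finite time. Its speed is at most $1/2$, so it converges to a point of $\Gamma$. The top eigenvalue there is multiple, since otherwise the solution could be continued. ∎
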